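# On the cost of errors in setting the x-levels when a convex minimum is approached from the safe side of many constraints

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Summary

ANBAR [1] modified the Robbins-Monro (RM) procedure so that it exceeds the root only finitely often. DUPAČ and KRÁL [3] studied experiments whose x-levels cannot be set exactly. ISOGAI [6] combined the two difficulties and showed that, on the line, Anbar's conclusion survives if the variance of the $n$-th setting error is $O(n^{-d})$ with $d>1$. Such errors are of smaller order than the accuracy sought. This leaves the question whether the two difficulties ever reinforce each other.

We show that they do when there are many factors and many conditions to respect. Consider the minimization, to accuracy $\varepsilon$, of a convex regression function under $m$ unknown convex constraints. All functions are Lipschitz, the domain is bounded, and one level satisfying the constraints with a fixed margin is known. Each experiment gives values with sub-Gaussian noise and bounded unbiased subgradients, at a level which may miss the intended one by $h$. A procedure is *safe* if, with high probability, no experiment violates a constraint.

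Let $m=\lceil\varepsilon^{-p}\rceil$ with fixed $p\ge 8$, let the dimension be unrestricted, and let $h\le c\varepsilon$ for a small constant $c$. We prove that the minimax number of experiments is, as $\varepsilon\to0$,

- (i) $\varepsilon^{-2+o(1)}$ if safety is not required;
- (ii) $\varepsilon^{-2+o(1)}$ for safe procedures, if $(h/\varepsilon)\log^{5}(1/\varepsilon)\to0$;
- (iii) $\varepsilon^{-4+o(1)}$ for safe procedures, if $(h/\varepsilon)\log^{1/4}(1/\varepsilon)\to\infty$.

Thus neither safety nor the errors alone change the exponent. Together they double it, even when $h$ is an arbitrarily small fixed fraction of $\varepsilon$.

The lower bound in (iii) is the principal result. Its errors have mean zero and a law depending on the intended level, as in [6]. It holds even if the subgradients are free of noise and each error is disclosed after the experiment. It uses nonsmooth functions and large $m$ and dimension, and its constants are large. We do not determine the exponent between the ranges (ii) and (iii), nor in the range (iii) for bounded $m$. The upper bounds hold for every $m$.

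For smooth convex functions and exactly set levels, USMANOVA, AS, KAMGARPOUR and KRAUSE [13] gave a safe procedure using $\varepsilon^{-6}$ experiments, up to logarithms. USMANOVA and LEVY [14] obtained $\varepsilon^{-4}$ for one constraint and $\varepsilon^{-5}$ for several. Feasibility under inexact gradients is treated in [12] and [13]. For a smooth function, a small setting error is only a small error in the gradient. Without smoothness it may change the subgradient entirely.

Section 2 describes the model. Section 3 proves the upper bounds in (i) and (iii) by familiar methods. Section 4 contains three lemmas. Section 5 proves the lower bound in (iii) and the upper bound in (ii), and derives an almost sure statement of the type in [6].

## 2. Preliminaries

Let $\mathcal X$ be a known compact convex set of diameter at most 1 in a Euclidean space, and let $\Pi$ be the projection on it. Let $M_0,\dots,M_m$ be unknown convex 1-Lipschitz functions on the whole space, and put $G=\max_{1\le i\le m}M_i$. A level $x$ is *safe* if $G(x)\le0$. Let $\theta$ minimize $M_0$ over the safe points of $\mathcal X$.

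A point $x^\circ\in\mathcal X$ with $G(x^\circ)\le-\rho$ is known, where $\rho\in(0,1/8]$ is fixed and known. The letters $c,C$ denote positive constants depending at most on $\rho$.

At the $n$-th experiment a *nominal level* $X_n\in\mathcal X$ is chosen from the earlier observations, possibly with randomization. The *actual level* is $X_n+u_n$, where

$$\|u_n\|\le h. \tag{2.1}$$

The errors are otherwise arbitrary. Let $\mathfrak A_n$ be generated by $X_n$ and everything preceding this experiment. For $i=0,\dots,m$ we observe a number $Y_{n,i}=M_i(X_n+u_n)+v_{n,i}$ and a vector $Z_{n,i}$, where

$$E[e^{sv_{n,i}}\mid\mathfrak A_n,u_n]\le e^{s^2/2}\quad\text{for all real }s, \tag{2.2}$$

$$\|Z_{n,i}\|\le1,\qquad E[Z_{n,i}\mid\mathfrak A_n,u_n]\in\partial M_i(X_n+u_n). \tag{2.3}$$

A procedure with output $\hat\theta\in\mathcal X$ is an *$(\varepsilon,\delta)$-procedure* if in every such model, with probability at least $1-\delta$,

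$$G(\hat\theta)\le0,\qquad M_0(\hat\theta)\le M_0(\theta)+\varepsilon. \tag{2.4}$$

It is a *safe $(\varepsilon,\delta)$-procedure* if, with probability at least $1-\delta$, (2.4) holds and all nominal and actual levels are safe.

Let $N(\varepsilon,h,m)$ be the least positive integer $N$ such that, in every dimension and for every $\mathcal X$ and $x^\circ$, some safe $(\varepsilon,1/10)$-procedure uses at most $N$ experiments. Define $N^*(\varepsilon,h,m)$ in the same way without the word "safe".

Throughout, $0<\varepsilon\le1/8$ and $0<\delta\le1/10$. We put

$$\lambda=\log\frac m{\varepsilon\delta},\qquad \ell=C_0\lambda,\qquad \Delta=\frac{\rho\varepsilon}{10},\qquad \theta'=\theta+0.7\varepsilon(x^\circ-\theta),$$

where $C_0$ is a large constant. By convexity and the Lipschitz condition,

$$G(\theta')\le-7\Delta,\qquad M_0(\theta')+3\Delta\le M_0(\theta)+\varepsilon. \tag{2.5}$$

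A bar over $Z$ denotes conditional expectation given $\mathfrak A_n$.

LEMMA 2.1. *For all $i$ and $y$,*

$$M_i(X_n)-M_i(y)\le\langle\bar Z_{n,i},X_n-y\rangle+2h. \tag{2.6}$$

*Select $k$ experiments in a non-anticipating way. Let the indices $i_n$ and vectors $a_n$ be $\mathfrak A_n$-measurable, with $\|a_n\|\le c_n$ for constants $c_n$. Then each of the following inequalities, summed over the selected experiments, fails with probability at most $2e^{-\ell}$:*

$$\Big|\sum\langle Z_{n,i_n}-\bar Z_{n,i_n},a_n\rangle\Big|\le\Big(2\ell\sum c_n^2\Big)^{1/2}, \tag{2.7}$$

$$\Big|k^{-1}\sum\{Y_{n,i}-M_i(X_n)\}\Big|\le h+(2\ell/k)^{1/2}. \tag{2.8}$$

PROOF. If $g\in\partial M_i(X_n+u_n)$, then

$$M_i(y)\ge M_i(X_n+u_n)+\langle g,y-X_n-u_n\rangle\ge M_i(X_n)+\langle g,y-X_n\rangle-2h.$$

Conditional expectation gives (2.6). Hoeffding's lemma [5] states that $Ee^{s(\zeta-E\zeta)}\le e^{s^2b^2/2}$ whenever $|\zeta|\le b$. Applied conditionally, it gives (2.7) by Markov's inequality. In the same way (2.2) gives (2.8). ∎

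Events of probability at most $2e^{-\ell}$ which we discard are called *exceptional*. Each procedure below involves at most $Cm(\ell/\varepsilon)^C$ of them, with $C$ independent of $C_0$. For large $C_0$ their union has probability at most $\delta$, and we argue outside this union.

We shall also use the elementary inequality

$$\langle g,x-y\rangle\le\frac{\|x-y\|^2-\|\Pi(x-\eta g)-y\|^2}{2\eta}+\frac\eta2\|g\|^2\qquad(y\in\mathcal X,\ \eta>0). \tag{2.9}$$

## 3. Convergence of two simple processes

The first process is the stochastic saddle point method of [7]. We check that the errors do not slow it down.

THEOREM 3.1. *If $h\le c\varepsilon$, there is an $(\varepsilon,\delta)$-procedure using at most $C\varepsilon^{-2}\lambda$ experiments.*

PROOF. Let $N=\lceil C\ell\varepsilon^{-2}\rceil$, $\eta=(\ell/N)^{1/2}$ and $X_1=x^\circ$. Define

$$W_n=1+\sum_{i=1}^m\exp\Big(\eta\sum_{k<n}Y_{k,i}\Big),\qquad \pi_{n,i}=W_n^{-1}\exp\Big(\eta\sum_{k<n}Y_{k,i}\Big),$$

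$$X_{n+1}=\Pi\Big(X_n-\eta\Big[Z_{n,0}+\frac2\rho\sum_{i=1}^m\pi_{n,i}Z_{n,i}\Big]\Big).$$

Put $a_{n,i}=\langle\bar Z_{n,i},X_n-\theta\rangle\in[-1,1]$ and $b_n=\sum_{i\ge1}\pi_{n,i}a_{n,i}$. By (2.6), $M_i(X_n)\le a_{n,i}+2h$ for $i\ge1$. Hence (2.2) and Hoeffding's lemma give

$$E[W_{n+1}\mid\mathfrak A_n]\le W_n\exp(\eta b_n+3\eta h+\eta^2).$$

By Markov's inequality, outside an exceptional event,

$$\log W_{N+1}\le2\ell+\sum_{n\le N}(\eta b_n+3\eta h+\eta^2).$$

Let $\tilde X$ be the mean of $X_1,\dots,X_N$, and let $g=\max\{G(\tilde X),0\}$. By (2.8) and convexity, $\log W_{N+1}\ge\eta N(g-h-\sqrt2\eta)$. Therefore $g\le N^{-1}\sum b_n+4h+5\eta$.

By (2.7) and (2.9), $N^{-1}\sum(a_{n,0}+2b_n/\rho)\le C\eta$. Using (2.6) for $M_0$, we obtain

$$M_0(\tilde X)-M_0(\theta)+2g/\rho\le C(h+\eta)\le\varepsilon/2.$$

Moving $\tilde X$ towards $x^\circ$ by the fraction $g/(g+\rho)$ makes it safe. So $M_0(\tilde X)\ge M_0(\theta)-g/\rho$, and consequently $g\le\rho\varepsilon/2$. Thus $\hat\theta=\tilde X+(\varepsilon/2)(x^\circ-\tilde X)$ satisfies (2.4). ∎

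The second process measures the constraints afresh at each level. It combines the switching rule of POLYAK [9] with a radial search, as in RENEGAR [10].

THEOREM 3.2. *If $h\le\Delta/2$, there is a safe $(\varepsilon,\delta)$-procedure using at most $C\varepsilon^{-4}\lambda^3$ experiments.*

PROOF. Given $w\in\mathcal X$, we search along $x(\tau)=x^\circ+\tau(w-x^\circ)$, starting from $\tau=0$. At each point, $\lceil8\ell/\Delta^2\rceil$ experiments estimate every constraint within $\Delta$. Let $\hat G$ be the largest estimate.

- (a) If $\hat G\ge-4\Delta$, stop and observe a new subgradient $Z$ of a constraint attaining $\hat G$.
- (b) Otherwise, if $\tau=1$, stop and observe a new subgradient $Z$ of $M_0$.
- (c) Otherwise replace $\tau$ by $\min(1,\tau+|\hat G|/2)$.

Each new point has $G\le\hat G/2+\Delta\le-\Delta$, so the nominal and actual levels are safe.

Let $\tau^*$ be the largest $\tau\le1$ for which $x(\tau)$ is safe. In case (c), convexity gives $|\hat G|\ge\frac45|G(x(\tau))|\ge\frac45\rho(\tau^*-\tau)$. So every move which does not reach $\tau=1$ multiplies $\tau^*-\tau$ by at most $1-2\rho/5$. Such a move has length at least $2\Delta$ and does not pass $\tau^*$. Hence the search visits at most $C\lambda$ points. We cut it off at that number in any case.

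Start at $w_1=x^\circ$. For $k\le T=\lceil C\ell/\Delta^2\rceil$, let $w_{k+1}=\Pi(w_k-\Delta Z_k)$, where $Z_k$ results from the search towards $w_k$. By (2.7) and (2.9), the mean of the numbers $a_k=\langle\bar Z_k,w_k-\theta'\rangle$ is less than $\Delta$.

Suppose the search stops at $x$ in case (a). The selected constraint is at least $-5\Delta$ there, so $\tau>0$. By (2.6), $\langle\bar Z_k,x-x^\circ\rangle\ge\rho-6\Delta\ge0$. Hence, by (2.5) and (2.6),

$$a_k\ge\langle\bar Z_k,x-\theta'\rangle\ge\Delta.$$

Therefore case (b) occurs, and the mean of $a_k$ over those steps is less than $\Delta$. Let $\hat\theta$ be the mean of the corresponding $w_k$. It is safe, and $M_0(\hat\theta)\le M_0(\theta')+2\Delta$ by (2.6). Now (2.5) gives (2.4). ∎

## 4. Auxiliary lemmas

To avoid measuring the constraints afresh, we shall carry their values from one level to another by integrating observed slopes. Slopes sampled along a segment are used to represent increments in [2]. With errors in the levels this introduces a bias. The first lemma bounds the bias in terms of how far the function dips inside the segment.

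In Lemmas 4.1 and 4.2, each $\phi_i$ is a constant plus $c_iM_i$, where $c_i\in(0,1]$ is known. Then (2.6) and (2.7) hold for $\phi_i$ and the vectors $c_iZ_{n,i}$, which we again denote by $Z$.

LEMMA 4.1. *Let $0<\kappa,\gamma\le1/2$ and $q=\lceil2\kappa^{-1}\log(8/\gamma)\rceil$, and suppose $(4q+2)h\le\gamma/8$. Let $x,x'\in\mathcal X$ and $R>0$. There is a point $y$ of the segment $[x,x']$, determined by $x,x',\kappa,\gamma$, with the following property. At most $128\ell R^2\gamma^{-2}+2q+1$ experiments on the segment yield numbers $d_i$ such that, if $\|x'-x\|\le R$, then outside $m+1$ exceptional events*

$$0\le d_i-\{\phi_i(x')-\phi_i(x)\}\le\gamma+\kappa\{\phi_i(x)+\phi_i(x')-2\phi_i(y)\}\quad\text{for all }i. \tag{4.1}$$

PROOF. Let $p_0,\dots,p_{2q}$ have sum 1, with $p_k$ proportional to $(1-\kappa)^{q-k}$ for $k\le q$ and to $(1+\kappa)^{q-k}$ for $k\ge q$. Then $p_0,p_{2q}\le(1+\kappa)^{-q}\le\gamma/8$. Put

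$$\tau_{-1}=0,\qquad\tau_k=p_0+\dots+p_k,\qquad x(\tau)=x+\tau(x'-x),\qquad y=x(\tau_q).$$

Let $n=128\ell R^2\gamma^{-2}$ and make $\lceil np_k\rceil$ experiments at $x(\tau_k)$, for $0\le k\le 2q$.

Fix $i$ and write $f(\tau)=\phi_i(x(\tau))$. Let $\hat s_k$ and $s_k$ be the averages of $\langle Z,x'-x\rangle$ and $\langle\bar Z,x'-x\rangle$ over the experiments at $x(\tau_k)$. Define $d_i=\sum p_k\hat s_k+\gamma/4$. Since $\sum p_k^2/\lceil np_k\rceil\le1/n$, (2.7) gives

$$\Big|\sum p_k(\hat s_k-s_k)\Big|\le\gamma/8.$$

By (2.6), $p_ks_k\ge f(\tau_k)-f(\tau_{k-1})-2h$. Summation proves the first inequality in (4.1).

Also by (2.6), $p_{k+1}s_k\le f(\tau_{k+1})-f(\tau_k)+2h$ for $k<2q$. The ratio $p_k/p_{k+1}$ equals $1-\kappa$ for $k<q$ and $1+\kappa$ for $k\ge q$. Using $s_{2q}\le1$ and $|f(\tau_0)-f(0)|\le p_0$, we get

$$\sum p_ks_k\le(1-\kappa)\{f(\tau_q)-f(0)\}+(1+\kappa)\{f(1)-f(\tau_q)\}+4qh+p_0+p_{2q}.$$

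This proves the second inequality. ∎

Next we run an RM process and apply Lemma 4.1 over dyadic time intervals. Such a scheme is familiar from the estimation of running sums [4]. The passage from averages to the last term in Step 3 is due to SHAMIR and ZHANG [11].

LEMMA 4.2. *Suppose $h\le c\varepsilon\lambda^{-5}$. Let $F=\max_{0\le i\le m}\phi_i$, and let $z\in\mathcal X$ be a point where all $\phi_i(z)$ are known and nonpositive. There is a procedure using at most $C\varepsilon^{-2}\lambda^6$ experiments such that, outside exceptional events,*

*(a) every nominal level satisfies $F\le\Delta$;*

*(b) either it returns a point $z'$ with $F(z')\le-\Delta$, or it reports failure and $F(\theta')>-2\Delta$.*

PROOF. Let $J\ge2$ be the least integer with $2^J\ge2^{12}J^2\ell\Delta^{-2}$, and put

$$T=2^J,\qquad\kappa=\frac1{2^{10}J^2},\qquad\gamma=\frac\Delta{64J^2},\qquad\eta=\frac\Delta{2^{12}J^2\ell}.$$

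Then $J\le C\lambda$ and $q\le CJ^3$, so the condition on $h$ in Lemma 4.1 holds. Moreover,

$$\nu:=\frac\eta2+2h+(12\ell\eta\Delta)^{1/2}\le\frac\Delta{8J},\qquad \omega:=\nu+4J\gamma+64J\kappa\Delta\le\frac\Delta{4J}.$$

A *dyadic interval* is an interval $I=[k2^j,(k+1)2^j]$ with integers $j,k\ge0$. Its length is $|I|$.

*The procedure.* Set $x_0=z$ and $U_{i,0}=\phi_i(z)$. At time $t<T$, let $U_t=\max_iU_{i,t}$, attained at $i=i_t$. If $U_t\le-\Delta$, return $x_t$. Otherwise observe at the nominal level $x_t$ a subgradient $Z_t$ of $\phi_{i_t}$, and set

$$x_{t+1}=\Pi(x_t-\eta Z_t).$$

If $t+1=T$, report failure. If not, apply Lemma 4.1 to $x_a,x_{t+1}$ for each dyadic interval $I=[a,t+1]$, with $R^2=6\eta\Delta|I|$. Denote the results by $d_{i,I}$ and $y_I$, and put

$$U_{i,t+1}=\min_{I=[a,t+1]}(U_{i,a}+d_{i,I}). \tag{4.2}$$

An interval $I$ costs at most $768J^2|I|+2q+1$ experiments. The total is at most $CJ^3T\le C\varepsilon^{-2}\lambda^6$.

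*Exceptional events.* Besides those of Lemma 4.1, we discard the failures of (2.7) for the sums

$$\sum_{r=b}^{t-1}\langle\bar Z_r-Z_r,x_r-y\rangle\,\mathbf 1\{\|x_r-y\|^2\le6\eta\Delta(t-a)\},\qquad b<t\le T.$$

Here either $a=b$ and $y=x_a$, or $[a,b]=I$ is dyadic and $y=y_I$. Terms after stopping are zero. Each sum is then at most $(12\ell\eta\Delta)^{1/2}(t-a)$. We likewise assume $\sum_{r<T}\langle\bar Z_r-Z_r,x_r-\theta'\rangle\le(2T\ell)^{1/2}$.

We prove by induction that, at every time $r<T$ which is reached,

$$\|x_r-x_s\|^2\le6\eta\Delta(r-s)\quad(s\le r),\qquad \phi_i(x_r)\le U_{i,r}\le\Delta\quad(\text{all }i). \tag{4.3}$$

This is clear for $r=0$. Suppose that $x_t$ has been formed, where $1\le t\le T$, and that (4.3) holds for $r<t$. Then $|U_r|\le\Delta$ for $r<t$, and (4.1) holds for all dyadic intervals in $[0,t-1]$. Write

$$e_{i,r}=U_{i,r}-\phi_i(x_r),\qquad\psi_r(y)=\phi_{i_r}(x_r)-\phi_{i_r}(y).$$

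By (4.3), the indicators in the sums ending before time $t$ equal 1. Hence (2.6) and (2.9) give

$$\sum_{r=s}^{t-1}\psi_r(x_s)\le\nu(t-s)-\frac{\|x_t-x_s\|^2}{2\eta}\qquad(s<t), \tag{4.4}$$

$$\sum_{r=b}^{t'-1}\psi_r(y_I)\le3\Delta|I|+\nu(t'-a)\le4\Delta(t'-a)\qquad(I=[a,b],\ b<t'\le t). \tag{4.5}$$

*Step 1: the overestimate at one time.* Fix $s\le r<t$ and put $i=i_r$. Let $\mathcal D(s,r)$ be the set of maximal dyadic subintervals of $[s,r]$. They tile $[s,r]$, and there are at most $2J$ of them. Let $H\ge0$ be the maximum of $e_{i,r}-e_{i,a}$ over the endpoints $a$ of this tiling, including $s$ and $r$. For each such endpoint,

$$\phi_i(x_a)-\phi_i(x_r)=U_{i,a}-U_r+e_{i,r}-e_{i,a}\le2\Delta+H.$$

By convexity, $\psi_r(y_I)+2\Delta+H\ge0$ for each $I=[a,b]\in\mathcal D(s,r)$. By (4.1) and (4.2),

$$e_{i,b}-e_{i,a}\le\gamma+2\kappa\{\psi_r(y_I)+2\Delta+H\}.$$

The right sides are nonnegative, so $H$ is at most their sum over $\mathcal D(s,r)$. Since $4J\kappa\le1/2$, it follows that

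$$e_{i_r,r}-e_{i_r,s}\le H\le4J\gamma+16J\kappa\Delta+4\kappa\sum_{I\in\mathcal D(s,r)}\psi_r(y_I). \tag{4.6}$$

*Step 2: summation over time.* Fix $s<t$. If $I=[a,b]$ belongs to some $\mathcal D(s,r)$ with $r<t$, then it does so exactly for $b\le r<t_I$, for some $t_I\le t$.

If the dyadic parent of $I$ begins at or after $s$, then $t_I-a\le2|I|$. For each length, at most one such $I$ has a parent beginning before $s$, and for it $t_I-a\le t-s$. There are at most $J$ lengths, so $\sum_I(t_I-a)\le3J(t-s)$. Summing (4.6) and applying (4.5), we obtain

$$\sum_{r=s}^{t-1}(e_{i_r,r}-e_{i_r,s})\le(4J\gamma+64J\kappa\Delta)(t-s). \tag{4.7}$$

Now $U_r-U_s\le U_{i_r,r}-U_{i_r,s}=\psi_r(x_s)+e_{i_r,r}-e_{i_r,s}$. Therefore (4.4) and (4.7) yield

$$\frac{\|x_t-x_s\|^2}{2\eta}+\sum_{r=s}^{t-1}(U_r-U_s)\le\omega(t-s). \tag{4.8}$$

*Step 3: closing the induction.* Let $t<T$. Since $U_r-U_s\ge-2\Delta$, (4.8) gives the first part of (4.3) at time $t$. Thus (4.1) holds for the intervals ending at $t$, and $\phi_i(x_t)\le U_{i,t}$.

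Let $S_k$ be the mean of $U_{t-k},\dots,U_{t-1}$. By (4.8), $S_{k+1}\le U_{t-k-1}+\omega$ for $0\le k<t$. Hence, for $1\le k<t$,

$$kS_k=(k+1)S_{k+1}-U_{t-k-1}\le kS_{k+1}+\omega.$$

As $S_t\le U_0+\omega\le\omega$, we get

$$U_{t-1}=S_1\le\omega\Big(1+\sum_{k=1}^{t-1}k^{-1}\Big)\le\omega(1+J)\le\Delta/2.$$

Using $I=[t-1,t]$ in (4.1) and (4.2), we have $U_t\le\Delta/2+2\eta+\gamma\le\Delta$. This proves (4.3).

Assertion (a) follows by convexity. A returned point satisfies $F(x_t)\le U_t\le-\Delta$.

*Step 4: failure.* In this case, for all $r<T$,

$$-\Delta<U_r\le F(\theta')+\psi_r(\theta')+e_{i_r,r}.$$

Average over $r$, using (2.6), (2.9), and (4.7) with $s=0$, $t=T$. Since $e_{i,0}=0$ and $\eta T\ge1/\Delta$,

$$-\Delta<F(\theta')+\frac1{2\eta T}+\Big(\frac{2\ell}T\Big)^{1/2}+\omega\le F(\theta')+\Delta.$$

This proves (b). ∎

The last lemma shows a limit to the integration of slopes. It gives two convex functions whose difference varies by an arbitrarily large multiple of $h$. Errors of size $h$ nevertheless make their subgradients indistinguishable.

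Let $L$ be a positive integer, $s=h/12>0$ and $\beta=sL^{-1/2}$. For $\xi\in\mathbb R$ and $y\in\mathbb R^L$ define

$$a_0=\beta-\xi,\qquad a_j=\tfrac12a_{j-1}+L^{-1/2}|y_j|\quad(1\le j\le L),$$

$$\Phi(\xi,y)=\sum_{j=1}^L\max(a_j,-\beta),\qquad\Psi(\xi,y)=\sum_{j=1}^L\max(a_j,0).$$

Let $B$ be the closed set on which $a_j\in[-\beta,0]$ for some $j\ge1$.

LEMMA 4.3. *(a) $\Phi$ and $\Psi$ are convex. Their subgradients have $\xi$-component in $[-1,0]$ and $y$-component of norm at most 2.*

*(b) $\Psi\ge0$ and $0\le\Psi-\Phi\le L\beta$. The difference $\Psi-\Phi$ is locally constant outside $B$, and vanishes for $\xi<\beta$. Also $\Phi(0,0)<\beta$ and $\Phi((2^L+1)\beta,0)=-L\beta$.*

*(c) For each $(\xi,y)$ there is a symmetric random vector $u$, with law measurable in $(\xi,y)$, such that $\|u\|^2\le h^2/2$ and $(\xi,y+u)\notin B$.*

PROOF. We have

$$a_j=2^{-j}(\beta-\xi)+L^{-1/2}\sum_{l\le j}2^{l-j}|y_l|.$$

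This gives (a) and the two special values in (b). The function $\max(a,0)-\max(a,-\beta)$ takes values in $[0,\beta]$, equals 0 for $a>0$, and equals $\beta$ for $a<-\beta$. This gives the rest of (b).

For (c), take $u=0$ outside $B$. On $B$, let $j\ge 1$ be the first index with $a_j\in[-\beta,0]$. All signs below are independent and fair.

Add $\pm2s$ to $y_j$ if $|y_j|\ge2s$, and $\pm6s$ otherwise. Then $|y_j|$ either falls by exactly $2s$ or rises by at least $2s$. So the new $a_j$ lies in $[-3\beta,-2\beta]\cup[\beta,\infty)$, and the earlier terms are unchanged.

If $j<L$ and $|y_{j+1}|<2s$, also add $\pm6s$ to $y_{j+1}$. Thus, when $j<L$, the new $|y_{j+1}|$ is at least $2s$, and the new $a_{j+1}$ is at least $-3\beta/2+2\beta>0$. All later terms are then positive. Finally, $\|u\|^2\le72s^2=h^2/2$. ∎

## 5. Main results

THEOREM 5.1. *There is an absolute constant $C$ such that, for $0<h\le\varepsilon\le1/8$ and $m\ge\varepsilon^{-8}$,*

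$$N(\varepsilon,h,m)\ge\varepsilon^{-4}\exp\{-C(\varepsilon/h)^4\}. \tag{5.1}$$

*The bound holds already when $\mathcal X$ is a ball of dimension $2m+O((\varepsilon/h)^4)$, the $v_{n,i}$ are independent standard normal, the subgradients are free of noise, and $u_n$ has a symmetric law determined by $X_n$. It remains true if $u_n$ is disclosed after each experiment. It also remains true if safety is demanded of only the nominal levels, or of only the actual levels.*

PROOF. The objective will disclose a hidden list of coordinates one at a time, as in the lower bounds of NEMIROVSKI and YUDIN [8]. The errors will force a definite move in each coordinate before the next is disclosed. By Lemma 4.3, only the noisy values can show that this move is safe.

*Step 1: parameters.* Put $K=\varepsilon/h$ and

$$L=\lceil(5000K^2)^2\rceil,\qquad\beta=\frac h{12\sqrt L},\qquad D=L\beta,\qquad R=(2^L+1)\beta,\qquad T=\Big\lfloor\frac1{8R^2}\Big\rfloor.$$

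These choices give

$$2\beta\le h/8,\qquad400K\varepsilon\le D\le R\le2^L\varepsilon,\qquad R\ge48K\beta,\qquad R\beta\ge\varepsilon^2. \tag{5.2}$$

Take a safe $(\varepsilon,1/10)$-procedure with $N$ experiments, adding experiments at $x^\circ$ if it stops early. We show that $N\ge2^{-4L-12}\varepsilon^{-4}$, which implies (5.1). This is trivial if $N>\varepsilon^{-4}$, and by (5.2) also if $R>1/8$. So assume $N\le\varepsilon^{-4}$ and $R\le1/8$. Then $T-1\ge1/(16R^2)$.

*Step 2: the models.* Write $x=(t,\xi,w,y)\in\mathbb R\times\mathbb R^m\times\mathbb R^m\times\mathbb R^L$. Let $\mathcal X$ be the ball of radius $1/2$ about 0, and let $x^\circ=(-1/2,0,0,0)$. For a list $\sigma=(i_1,\dots,i_T)$ of distinct indices from $\{1,\dots,m\}$, define model $(\sigma,0)$ by

$$3M_0(x)=\max\{-t,\,p_{i_1}(x),\dots,p_{i_T}(x)\},\qquad p_i(x)=6\varepsilon(1-\xi_i/R)+|w_i|,$$

$$3M_i(x)=t+\Phi(\xi_i,y)+D\xi_i/R\qquad(1\le i\le m).$$

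Model $(\sigma,k)$, for $1\le k<T$, differs only in that $\Psi$ replaces $\Phi$ in $M_{i_k}$.

By Lemma 4.3 and (5.2), all these functions are convex and 1-Lipschitz, and $G(x^\circ)\le-1/8$. The observed subgradient is the one of least norm at the actual level. The noise in the values is independent standard normal.

Say that $x$ is *high* if $t\ge-7\varepsilon$. Say that $x$ *passes* $i$ if $\xi_i\ge R/(48K)$, and that $x$ *touches* $i$ if $\max(|\xi_i|,|w_i|)\ge\beta$. Passing implies touching. A point of $\mathcal X$ touches at most $1/(4\beta^2)$ indices.

The error at a nominal level $x$ has the same law in all models with a given $\sigma$. It has two independent parts.

- If some $\xi_{i_k}\ge\beta$, take the largest such $k$ and perturb $y$ by Lemma 4.3(c), applied to $(\xi_{i_k},y)$.
- If $x$ is high and does not pass all of $\sigma$, take the first $i_k$ not passed. If $|w_{i_k}|<h/4$, add $\pm h/2$ to $w_{i_k}$ with a fair sign.

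No other coordinate is changed. The error is symmetric and has norm at most $h$. For the index selected in the second rule, the actual level has $|w_{i_k}|\ge h/4$, and hence

$$p_{i_k}>6\varepsilon-h/8+h/4\ge6\varepsilon+2\beta. \tag{5.3}$$

Two consequences will be used.

(A) In model $(\sigma,0)$, an output satisfying (2.4) touches $i_T$. Indeed, take $t=-\beta$, $\xi_{i_1}=\dots=\xi_{i_T}=R$, and all other coordinates 0. This point lies in $\mathcal X$, is safe, and has $3M_0=\beta$. So the output has $p_{i_T}\le4\varepsilon$, which forces $\xi_{i_T}\ge R/3\ge\beta$.

(B) In model $(\sigma,k)$, a high level passing $i_k$ is unsafe, because there

$$3M_{i_k}\ge-7\varepsilon+D/(48K)>0.$$

The errors do not change $t$ or $\xi$, so the corresponding actual level is also unsafe.

*Step 3: the list is learned in order.* Put $X_{N+1}=\hat\theta$ and $k_0=0$. For $n\le N$, let $k_n=k_{n-1}+1$ if $k_{n-1}<T$ and $X_n$ is high and passes $i_1,\dots,i_{k_{n-1}}$. Otherwise let $k_n=k_{n-1}$. Call $X_n$, for $n\le N+1$, *lucky* if it touches some $i_k$ with $k>k_{n-1}$.

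Suppose that $n\le N$ and $X_n$ is not lucky. We claim that in model $(\sigma,0)$ the outcome of experiment $n$, including $u_n$, is unchanged when $\sigma$ is shortened to $(i_1,\dots,i_{k_n})$.

We may assume $k_n<T$. Any index selected by either error rule belongs to the shortened list. The omitted functions $p_{i_k}$ are less than $6\varepsilon+2\beta$ at the actual level, since their indices are not touched and $R\ge6\varepsilon$. If $X_n$ is not high, they are exceeded by $-t$. If it is high, they are exceeded by the term in (5.3). Thus $M_0$ is unchanged near the actual level. The constraints do not involve $\sigma$, so the claim follows.

Now choose $\sigma$ uniformly at random, and let $P$ be the resulting law under $(\sigma,0)$. Consider also the process in which every experiment is answered using the shortened list, with the same auxiliary randomness. The two processes agree up to and including the choice of the first lucky level.

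In the second process, given the past and $i_1,\dots,i_{k_{n-1}}$, each remaining member of $\sigma$ is uniform on the unused indices. By (5.2), $T\le\varepsilon^{-2}$ and $T/\beta^2\le\varepsilon^{-4}/8$. Therefore

$$P(\text{some }X_n\text{ is lucky})\le\frac{(N+1)T}{4\beta^2(m-T)}\le\frac{\varepsilon^{-8}}{16(m-T)}\le\frac1{10}.$$

Let $\Omega_0$ be the event that no $X_n$ is lucky and $k_N=T$. By (A),

$$P(\Omega_0)\ge0.8. \tag{5.4}$$

*Step 4: each stage is slow.* Let $\tau_k=\min\{n:k_n=k\}$, with $\min\emptyset=\infty$, and let $n_0=\lfloor D^{-2}\rfloor$. For $1\le k<T$, let $A_k$ be the event that

$$\tau_{k+1}\le N,\qquad\tau_{k+1}-\tau_k\le n_0,\qquad\text{no }X_n\text{ with }n\le\tau_{k+1}\text{ is lucky}.$$

Fix $\sigma$ and compare the laws $P_{\sigma,0}$ and $P_{\sigma,k}$. Stop the record just after the choice of $X_n$, at the first $n$ such that $X_n$ is lucky or $n\in\{\tau_{k+1},\tau_k+n_0,N+1\}$. The stopped record determines $A_k$.

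Every recorded experiment has $k_{n-1}\le k$, and its level is not lucky. If $k_{n-1}<k$, then $\xi_{i_k}<\beta$. Whenever $\xi_{i_k}<\beta$, the outcome has the same law in both models, by Lemma 4.3(b).

There remain at most $n_0$ experiments, with $k_{n-1}=k$ and $\xi_{i_k}\ge\beta$. In these, the first error rule selects $k$, so the actual $(\xi_{i_k},y)$ lies outside $B$. All subgradients therefore agree in the two models. The only difference is a shift of at most $D/3$ in the mean of $Y_{n,i_k}$.

By the chain rule, the Kullback-Leibler divergence between the stopped records is at most $n_0D^2/18\le1/18$. By Pinsker's inequality, their total variation distance is at most $(1/36)^{1/2}=1/6$. By (B) and safety, $P_{\sigma,k}(A_k)\le1/10$. Averaging over $\sigma$, we get

$$P(A_k)\le\tfrac1{10}+\tfrac16<0.3. \tag{5.5}$$

On $\Omega_0\setminus A_k$ we have $\tau_{k+1}-\tau_k>D^{-2}$. So (5.4) and (5.5) give

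$$N\ge D^{-2}\sum_{k=1}^{T-1}P(\Omega_0\setminus A_k)\ge\frac{T-1}{2D^2}\ge\frac1{32R^4}\ge2^{-4L-5}\varepsilon^{-4}.$$

This is the required bound. ∎

The next theorem shows that making the errors smaller by a power of a logarithm restores the exponent 2.

THEOREM 5.2. *Suppose (2.1) to (2.3) hold with $h\le c\varepsilon\lambda^{-5}$. Then, in every dimension and for every $m$, there is a safe $(\varepsilon,\delta)$-procedure using at most $C\varepsilon^{-2}\lambda^7$ experiments. The procedure does not depend on $h$.*

PROOF. Let $\Gamma_k=\frac13(\frac23)^k$. Starting from $z=x^\circ$, we perform one round for each $k\ge0$ with $\Gamma_k\ge\Delta$. We show that before round $k$,

$$G(z)\le-3\Delta,\qquad M_0(z)\le M_0(\theta')+3\Gamma_k. \tag{5.6}$$

This holds for $k=0$.

In round $k$, make $\lceil32\ell/\Delta^2\rceil$ experiments at $z$. By (2.8), the mean responses $\hat M_i$ are within $\Delta/2$ of $M_i(z)$. Apply Lemma 4.2 to

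$$\phi_0=\frac\Delta{\Gamma_k}\{M_0-M_0(z)\},\qquad\phi_i=M_i-M_i(z)+\min\{0,\hat M_i+\tfrac52\Delta\}\quad(i\ge1).$$

Their values at $z$ are known and nonpositive. By (5.6),

$$M_i+2\Delta\le\phi_i\le M_i+3\Delta\qquad(i\ge1).$$

So all nominal levels have $G\le-\Delta$, and the actual levels are safe as well.

If a point $z'$ is returned, then $G(z')\le-3\Delta$ and $M_0(z')\le M_0(z)-\Gamma_k$. We replace $z$ by $z'$.

If failure is reported, we keep $z$. By (2.5), $\phi_i(\theta')\le-4\Delta$ for $i\ge1$. Hence $\phi_0(\theta')>-2\Delta$, that is, $M_0(z)<M_0(\theta')+2\Gamma_k$.

Since $2\Gamma_k=3\Gamma_{k+1}$, (5.6) is preserved in both cases. After at most $C\lambda$ rounds we have $M_0(z)\le M_0(\theta')+3\Delta$. By (2.5), $\hat\theta=z$ satisfies (2.4). ∎

COROLLARY 5.3. *Fix $p\ge8$. Let $m=\lceil\varepsilon^{-p}\rceil$, $h=h(\varepsilon)\le c\varepsilon$ and $\varepsilon\to0$. Then $N^*(\varepsilon,h,m)=\varepsilon^{-2+o(1)}$, while*

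$$N(\varepsilon,h,m)=\begin{cases}\varepsilon^{-2+o(1)}&\text{if }(h/\varepsilon)\log^5(1/\varepsilon)\to0,\\[2pt] \varepsilon^{-4+o(1)}&\text{if }(h/\varepsilon)\log^{1/4}(1/\varepsilon)\to\infty.\end{cases}$$

PROOF. By Theorems 3.1, 3.2, 5.1 and 5.2, it remains only to show that $N^*\ge c\varepsilon^{-2}$. Take $\mathcal X=[-1/2,1/2]$, $x^\circ=-1/2$, $M_0(x)=-x$ and $M_1(x)=x-\theta$, with $\theta=0$ or $2\varepsilon$. Let the other constraints equal $-1$. Use exact levels, exact derivatives and standard normal noise in the values.

The sets of outputs satisfying (2.4) are disjoint in the two models. The Kullback-Leibler divergence after $n$ experiments is $2n\varepsilon^2$. Pinsker's inequality therefore requires $n\ge0.64\,\varepsilon^{-2}$. ∎

Finally we return to decreasing errors, with the exponent $d>1$ of [6]. Here we bound the errors themselves, whereas [6] bounds their variances.

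COROLLARY 5.4. *Fix $m$. Suppose (2.2) and (2.3) hold, and $\|u_n\|\le An^{-d/2}$ for some unknown $A$ and $d>1$. There is a procedure for which, with probability one, only finitely many nominal or actual levels are unsafe, the estimate $\hat\theta_n$ after $n$ experiments is eventually safe, and*

$$M_0(\hat\theta_n)-M_0(\theta)=O\big(n^{-1/2}(\log n)^{7/2}\big).$$

PROOF. For $k=4,5,\dots$ run the procedure of Theorem 5.2 with $\varepsilon=2^{-k}$ and $\delta=k^{-2}$. Add experiments at $x^\circ$ so that run $k$ has length $\lceil C'4^kk^7\rceil$, where $C'\ge1$ depends on $\rho$ and $m$. Let $\hat\theta_n$ be the output of the last completed run, or $x^\circ$ if there is none.

For large $k$, the errors during run $k$ are at most $A2^{-d(k-1)}=o(2^{-k}k^{-5})$. So Theorem 5.2 applies, and by the Borel-Cantelli lemma only finitely many runs fail. During run $k+1$ we have $n\asymp4^kk^7$, which gives the stated rate. ∎
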